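# How Many Questions Does Multicalibration Ask? Game Dynamics for Predictors That Query Group Membership

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multicalibrated predictor must find out something about the groups an individual belongs to. We study how many questions of the form "is $x$ in group $S$?" it has to ask to reach error $\varepsilon$. Known algorithms guarantee $O(\varepsilon^{-2})$ questions. We determine which rates actually occur. For arbitrary sets of groups they are, up to polylogarithmic factors, exactly the nondecreasing concave functions of $\varepsilon^{-2}$, and multicalibration costs no more than multiaccuracy. For finite VC dimension only three rates occur: $O(1)$, $\Theta(\ln(1/\varepsilon))$ and $\Theta(1/\varepsilon)$. The worst case in VC dimension $d$ is $\Theta(\min\{2^{d/2}/\varepsilon,\varepsilon^{-2}\})$. We also lower the oracle complexity of multicalibration for every VC class from $O(\varepsilon^{-2})$ to $\tilde O(1/\varepsilon)$.

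## 1 Introduction

Multicalibration requires a predictor to be calibrated on every group in a large, overlapping collection [HKRR18]. Haghtalab, Jordan and Zhao [HJZ23] derive a wide range of multicalibration algorithms from game dynamics, in two models of what the predictor may see. In the standard model it sees all of an individual's group memberships. In their *agnostic* model the memberships are protected, and it sees none of them.

We study the ground between these models. The predictor may adaptively ask whether an individual belongs to particular groups, and we count the questions. This count measures both what the individual must disclose and how many groups the predictor must evaluate. *Given a set of groups, how many questions does multicalibration require?*

The difficulty is that each group is both a constraint to satisfy and a question that may be asked. Adding groups can therefore make the problem easier. Singletons of integers need $\Theta(1/\varepsilon)$ questions, while the larger family of intervals needs only $\Theta(\ln(1/\varepsilon))$.

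Our results, summarized in Table 1, are of three kinds.

**1) Arbitrary groups.** In Section 4, we show that multiaccuracy at error $\varepsilon_0$ can be upgraded to multicalibration at any error $\varepsilon\le\varepsilon_0$, using $\tilde O((\varepsilon_0/\varepsilon)^2)$ times as many questions. Every rate is therefore concave in $\varepsilon^{-2}$ up to polylogarithmic factors. Conversely, every concave rate that is at least logarithmic occurs, including $\Theta(\varepsilon^{-\alpha})$ for each $\alpha\in(0,2]$.

**2) Finite VC dimension.** In Section 5, we show that this continuum collapses to three rates, and we identify the structure that decides between them. We also find the worst-case dependence on the VC dimension. These bounds are tight up to constants and are attained by deterministic predictors.

**3) Consequences.** In Section 6, we show that a dynamic absent from [HJZ23], in which both players best-respond, needs only $\tilde O(1/\varepsilon)$ oracle calls for VC classes. We also show that, on countable domains, the optimal number of questions can be attained with the sample complexity of [HJZ23]. Their square-root guarantee, however, can square the number of questions.

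| Set of groups | Complexity | Previous results | Our results | Reference |
|---|---|---|---|---|
| Arbitrary | Questions | $O(\varepsilon^{-2})$ | $\tilde\Theta(g(\varepsilon^{-2}))$ with $g$ concave; all such rates occur | Cor. 4.4, Thm. 4.5 |
| Worst case in VC dimension $d$ | Questions | $O(\varepsilon^{-2})$ | $\Theta(\min\{2^{d/2}/\varepsilon,\varepsilon^{-2}\})$ | Thm. 5.1 |
| Any fixed VC class | Questions | $O(\varepsilon^{-2})$ | $O(1)$, $\Theta(\ln\frac1\varepsilon)$ or $\Theta(\frac1\varepsilon)$ | Thm. 5.5 |
| Any fixed infinite VC class | Oracle | $O(\varepsilon^{-2})$ | $O(\frac1\varepsilon\sqrt{\ln\frac1\varepsilon})$ and $\Omega(\frac1\varepsilon)$ | Sec. 6.1 |

*Table 1: Rates for binary labels. The oracle lower bound concerns predictors built from the groups that the oracle returns.*

### 1.1 Related Work

That $O(\varepsilon^{-2})$ groups suffice follows from the energy-increment arguments of [FK99, TTV09, HKRR18]; see also [CDV24]. Black-box lower bounds of the same order are known for a related simulation problem [CCL18]. Those bounds are worst-case over the set of groups. Recent work gives optimal sample complexities for multicalibration [CLNR26], including with deterministic predictors [NR26] and with an ERM oracle [Oko26]. It counts samples, whereas we count questions. Hidden memberships have also been handled through proxies [BCYS25].

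The closest earlier result is that of Alon, Gonen, Hazan and Moran [AGHM23]. They boost a VC class with $\tilde O(1/\gamma)$ weak hypotheses, in place of $\gamma^{-2}$, by allowing arbitrary aggregation rules. Theorem 3.2 is an analogue for multicalibration, where labels are noisy and no weak learning assumption is available.

Gaps between logarithmic and linear query complexity are familiar from active learning [HY15, KLMZ17]. There the queries concern a given pool, whereas our lower bounds must withstand questions about any group. Our *lineups* (Definition 5.4) resemble the star sets of [HY15] and the witnesses to non-distality in model theory [Sim13]. We credit other techniques where they are used.

## 2 Preliminaries

We use $\mathcal X$ to denote a measurable feature space and $D$ a distribution on $\mathcal X\times\{0,1\}$ with marginal $\mu$. We write $\mu_A=\mu(\cdot\mid A)$ and ignore cells of mass zero. A *set of groups* $\mathcal S$ is a countable family of measurable sets with $\mathcal X\in\mathcal S$. The family $\mathcal S^\pm$ consists of the groups and their complements.

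We write $d$ for the VC dimension of $\mathcal S$. Its dual VC dimension $d^*$ is the largest number of groups for which every membership pattern occurs. A *$\gamma$-cover* for $\mu$ is a set $\mathcal N\subseteq\mathcal S$ such that each $S\in\mathcal S$ has some $S^\circ\in\mathcal N$ with $\mu(S\triangle S^\circ)\le\gamma$.

**Fact 2.1.** *Suppose $1\le d<\infty$.*

*(a) [Ass83, and Sauer's lemma] We have $d^*<2^{d+1}$, and any $T$ groups cut $\mathcal X$ into at most $(T+1)^{d^*}$ cells.*

*(b) [Hau95] For $\gamma\in(0,1)$, every $\mu$ has a $\gamma$-cover of size at most $(c_0/\gamma)^d$, where $c_0$ is universal.*

*(c) [HLW94, applied to the dual class] Let $S_1,\dots,S_{j+1}$ be i.i.d. groups. There is a guess for $1_{S_{j+1}}(x)$, depending only on these groups and on $1_{S_1}(x),\dots,1_{S_j}(x)$, that for every $x$ is wrong with probability at most $2d^*/j$.*

### 2.1 Question Complexity

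A *tree* is a finite decision tree whose internal nodes ask "is $x\in S$?" for groups $S\in\mathcal S$. A *deterministic predictor* is a tree with leaf values in $[0,1]$. A *predictor* $p$ is a finite mixture of deterministic predictors. It *asks $t$ questions* if each of its trees has depth at most $t$.

**Definition 2.2.** With expectations over $h\sim p$ and $(x,y)\sim D$, define

$$\mathrm{MC}(p)=\sup_{S\in\mathcal S}\sum_v\big|\mathbb E[(h(x)-y)\,1[h(x)=v,\ x\in S]]\big|,\qquad \mathrm{MA}(p)=\sup_{S\in\mathcal S}\big|\mathbb E[(h(x)-y)\,1_S(x)]\big|.$$

The *question complexity* $Q(\varepsilon)$ of $\mathcal S$ is the least $t$ such that, for every $D$, some predictor asking $t$ questions has $\mathrm{MC}\le\varepsilon$. We define $Q^{\rm acc}(\varepsilon)$ in the same way from the multiaccuracy error $\mathrm{MA}$.

Clearly $Q^{\rm acc}\le Q$. We prove all upper bounds for $Q$ and all lower bounds for $Q^{\rm acc}$.

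The error $\mathrm{MC}_\lambda$ used in [HJZ23] replaces the sum over values by a maximum over $\lambda$ bins. It satisfies $\mathrm{MA}/\lambda\le\mathrm{MC}_\lambda\le\mathrm{MC}$, so our rates also hold under that definition for every fixed $\lambda$.

A freely visible covariate would not change these worst-case quantities, since it may be constant and can always be ignored. Even an informative one need not remove the need for questions.

**Example 2.3.** Let the protected bit $x\in\{\pm1\}$ be uniform, and let the visible bit $z$ equal $x$ with probability $3/4$. Let $\Pr[y=1\mid x,z]=\frac12+\frac x4$. The predictor $(1+z)/2$ is exactly multiaccurate on both groups $\{x=\pm1\}$.

Now take any predictor that sees only $z$, and let $\lambda=2$. The two-class binning of [HJZ23] gives at most three level sets, each contained in $\{h\le\frac12\}$ or in $\{h\ge\frac12\}$. One has mass at least $1/3$, and each group holds at least a quarter of that mass. For one of the groups, every prediction in that level set misses the label mean by at least $1/4$, always in the same direction. The error is thus at least $1/48$.

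In particular, the guarantee against the multi-accuracy baseline in Section 5.2 of the arXiv version of [HJZ23] cannot hold as stated.

## 3 Tools for Bounding Question Complexity

### 3.1 Best-Response vs. Best-Response

For a finite partition $P$, let $h_P(x)$ be the mean label in the cell of $x$, and let $P\vee S$ be the refinement of $P$ by $S$. Define

$$\mathrm{err}(P,S)=\sum_{L\in P}\big|\mathbb E[(h_P-y)1_{L\cap S}]\big|,$$

$$a(P,S)=\sum_{L\in P}\mu(L)\,\mu_L(S)(1-\mu_L(S)),\qquad b(P,S)=\mathbb E(h_{P\vee S}-h_P)^2 .$$

Since $b(P,S)=\mathbb E h_{P\vee S}^2-\mathbb E h_P^2$, the values of $b$ along a sequence of refinements sum to at most $1$.

**Lemma 3.1.** *For every partition $P$ and all groups $S,S'$:*

*(a) $\mathrm{err}(P,S)\le\sum_L\min\{\mu(L\cap S),\mu(L\setminus S)\}$ and $|\mathrm{err}(P,S)-\mathrm{err}(P,S')|\le\mu(S\triangle S')$.*

*(b) If $h$ is constant on cells, its $\mathrm{MC}$ error on the group $S$ is at most $\mathrm{err}(P,S)+\mathbb E|h-h_P|$.*

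*(c) $\mathrm{err}(P,S)\le\sqrt{a(P,S)\,b(P,S)}$.*

*Proof.* The residual $h_P-y$ is bounded by $1$ and has mean zero on each cell, which gives (a). Level sets of $h$ are unions of cells, which gives (b). For (c), write

$$\mathbb E[(h_P-y)1_{L\cap S}]=\mathbb E[(h_P-h_{P\vee S})(1_S-\mu_L(S))1_L].$$

Then sum absolute values over $L$ and apply Cauchy–Schwarz. ∎

**Theorem 3.2.** *For $\varepsilon\le1/2$, the following dynamic makes at most $\min\{\varepsilon^{-2},\,O(\sqrt{d^*\ln(1/\varepsilon)}/\varepsilon)\}$ refinements.*

> **Best-Response vs Best-Response.** Start from $P_1=\{\mathcal X\}$. In round $t$, the learner plays $h_{P_t}$, which is exactly calibrated on all groups played so far. The adversary plays any group $S_t$ with $\mathrm{err}(P_t,S_t)>\varepsilon$, and we set $P_{t+1}=P_t\vee S_t$. Stop when no such group exists.

*Proof.* Suppose there are $T$ refinements, with values $a_t$ and $b_t$. Since $a_t\le1$, Lemma 3.1(c) gives $b_t>\varepsilon^2$, so $T\le\varepsilon^{-2}$.

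A bit with bias $\pi$ has entropy at least $\pi\ln(1/\pi)\ge\pi(1-\pi)$. By the chain rule, $\sum_ta_t$ is at most the entropy of $P_{T+1}$, which is at most $d^*\ln(T+1)$. Hence

$$T\varepsilon\le\sum_t\sqrt{a_tb_t}\le\sqrt{\textstyle\sum_ta_t\cdot\sum_tb_t}\le\sqrt{d^*\ln(1+\varepsilon^{-2})}.\qquad∎$$

### 3.2 A Lower Bound from Majority

**Lemma 3.3.** *Let $z$ be uniform among the vectors in $\{-1,0,1\}^N$ with $r$ nonzero entries. Let $Z=\sum_iz_i$ and $y=1[Z>0]$. Suppose $h\in[0,1]$ is computed by adaptively reading coordinates, of which at most $r/16$ are nonzero in expectation. Then $\mathbb E[(y-h)Z]\ge0.16\sqrt r$.*

*Proof.* From $\mathbb EZ^2=r$, $\mathbb EZ^4\le3r^2$ and Hölder's inequality, $\mathbb E[(y-\frac12)Z]=\frac12\mathbb E|Z|\ge\frac12\sqrt{r/3}$.

Let $M$ be the sum of the coordinates read. Unread coordinates have conditional mean zero at every step. Thus $\mathbb EM^2\le r/16$, and $\mathbb E[(h-\frac12)Z]=\mathbb E[(h-\frac12)M]\le\sqrt r/8$. Subtracting gives the claim. ∎

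## 4 Arbitrary Sets of Groups

### 4.1 From Coarse Multiaccuracy to Fine Multicalibration

**Theorem 4.1.** *There is a universal $C$ such that, for every set of groups and all $0<\varepsilon\le\varepsilon_0\le1$,*

$$Q(\varepsilon)\le C\,(\varepsilon_0/\varepsilon)^2\,\big(Q^{\rm acc}(\varepsilon_0)+1\big)\ln^6(2/\varepsilon).$$

Write $t_0=Q^{\rm acc}(\varepsilon_0)+1$. An *average* is a finite sum $\theta=\sum_Sc_S1_S$ with $\sum_S|c_S|\le1$. Averages represent the adversary's mixed strategies. We first show that multiaccuracy lets the learner evaluate them coarsely.

**Lemma 4.2.** *For every $\mu$, average $\theta$ and $\gamma\in(0,\frac12]$, some tree $\hat\theta$ of depth $O(t_0\ln^2\frac{2}{\varepsilon_0\gamma})$ satisfies $\mu(|\hat\theta-\theta|>9\varepsilon_0)\le\gamma$.*

*Proof.* Fix $\tau\in[-1,1]$, and note that $(\theta-\tau)/2$ is an average. Take any distribution on $\{|\theta-\tau|\ge8\varepsilon_0\}$, labeled by $y=1[\theta>\tau]$. A predictor with $\mathrm{MA}\le\varepsilon_0$ satisfies

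$$4\varepsilon_0\,\mathbb E|y-h|\le\mathbb E[(y-h)(\theta-\tau)/2]\le\varepsilon_0 .$$

Thresholding $h$ at a uniformly random level shows that some tree of depth at most $t_0$ computes $y$ with error at most $1/4$.

This holds for every distribution on that set. By boosting [FS97], a weighted majority of $O(\ln(1/\gamma'))$ such trees therefore computes $y$ there, outside a set of $\mu$-mass $\gamma'$.

Do this for each $\tau$ in a grid of $O(1/\varepsilon_0)$ points with spacing at most $\varepsilon_0$, taking $\gamma'$ to be $\gamma$ divided by the grid size. Outside mass $\gamma$, all comparisons with $|\theta-\tau|\ge8\varepsilon_0$ are correct. Binary search then finds $\theta$ to within $9\varepsilon_0$. ∎

Repeating this estimate does not improve it, because its error may be a systematic bias. We remove the bias with a telescoping sum, as in multilevel Monte Carlo [Gil08], that ends at single groups, where the answers are exact.

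**Lemma 4.3.** *For every $\mu$, average $\theta$, $\varepsilon\le\varepsilon_0$ and $\gamma\in(0,\frac12]$, some tree $\hat\theta$ of depth $O((\varepsilon_0/\varepsilon)^2\,t_0\ln^5\frac2{\varepsilon\gamma})$ satisfies $\mu(|\hat\theta-\theta|>\varepsilon)\le\gamma$.*

*Proof.* The average $\theta$ is the mean of a random signed indicator $\pm1_S$. By sampling and Hoeffding's inequality, some uniform average $\theta'$ of $2^\ell=O(\varepsilon^{-2}\ln(1/\gamma))$ signed indicators is within $\varepsilon/2$ of $\theta$ outside mass $\gamma/3$.

Index these indicators by $\{0,1\}^\ell$. For a binary string $u$, let $\theta_u$ be the mean of those whose index extends $u$. If $|u|=\ell$, set $\hat\theta_u=\theta_u$, which takes one question. If $|u|<\ell$, take $\hat\theta_u$ from Lemma 4.2 with failure mass $2^{-\ell}\gamma/3$, and set

$$\Delta_u=\tfrac12(\hat\theta_{u0}+\hat\theta_{u1})-\hat\theta_u .$$

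Telescoping over the length of $u$ gives the pointwise identity

$$\theta'=\hat\theta_\emptyset+\sum_{|u|<\ell}2^{-|u|}\Delta_u .$$

Since $\theta_u=\frac12(\theta_{u0}+\theta_{u1})$, we have $|\Delta_u|\le18\varepsilon_0$ for all $u$, outside mass $\gamma/3$.

The weights $2^{-|u|}$ sum to $\ell$. Draw $M=O(\ell^2(\varepsilon_0/\varepsilon)^2\ln(1/\gamma))$ strings $u_i$ independently in proportion to these weights, and set $\hat\theta=\hat\theta_\emptyset+\frac\ell M\sum_i\Delta_{u_i}$. At each point where the bound on $\Delta_u$ holds, Hoeffding's inequality gives $|\hat\theta-\theta'|\le\varepsilon/2$ with probability $1-\gamma/3$. Some fixed draw therefore fails on total mass at most $\gamma$. It evaluates at most $3M+1$ of the trees $\hat\theta_u$. ∎

*Proof of Theorem 4.1.* Fix $D$, and let $m=\lceil1/\varepsilon\rceil$ and $V=\{0,\frac1m,\dots,1\}$. The learner picks a $V$-valued predictor and the adversary picks averages $(\theta_v)_{v\in V}$. The learner pays $\mathbb E[\theta_{h(x)}(x)(h(x)-y)]$.

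Given $(\theta_v)$, Lemma 4.3 provides trees $\hat\theta_v$, which we clip to $[-1,1]$, that are all $\varepsilon$-accurate outside total mass $\varepsilon$. We apply the two-point response of [Fos99, GJNPR22] to these estimates.

> **Best Response.** If $\hat\theta_0(x)\ge0$, predict $0$. Otherwise, if $\hat\theta_1(x)\le0$, predict $1$. Otherwise, use binary search to find adjacent $v<v'$ with $\hat\theta_v(x)<0\le\hat\theta_{v'}(x)$. Randomize between $v$ and $v'$ so that $\hat\theta_h(x)$ has mean zero.

In each case $\mathbb E_h[\hat\theta_h(x)(h-y)]\le1/m$ for both labels, so the true payment is at most $3\varepsilon$. The response evaluates $O(\ln(2m))$ estimates, so it asks $t=O((\varepsilon_0/\varepsilon)^2t_0\ln^6(2/\varepsilon))$ questions.

Restrict the learner to the convex set of predictors asking $t$ questions. Let each $\theta_v$ range over the $L_2(\mu)$-closure of the averages, which is convex and weakly compact. The payment is affine in each player's strategy. It is also weakly continuous in $(\theta_v)$, and Lipschitz in $(\theta_v)$ uniformly over predictors. The learner's infimum is thus at most $3\varepsilon$ on the closure as well.

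The minimax theorem [Fan53] now gives a single predictor that pays at most $4\varepsilon$ against every $(\theta_v)$. Taking $\theta_v=\pm1_S$ shows that it has $\mathrm{MC}\le4\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

**Corollary 4.4.** *For every set of groups there is a nondecreasing concave $g:[0,\infty)\to[1,\infty)$ such that, for all $\varepsilon\le1$,*

$$\tfrac12g(\varepsilon^{-2})-1\le Q^{\rm acc}(\varepsilon)\le Q(\varepsilon)\le C\,g(\varepsilon^{-2})\ln^6(2/\varepsilon).$$

*Proof.* Let $g(n)=\inf_{0<\varepsilon_0\le1}(Q^{\rm acc}(\varepsilon_0)+1)(1+n\varepsilon_0^2)$, an infimum of increasing affine functions. Taking $\varepsilon_0=\varepsilon$ gives the first inequality. For the last, Theorem 4.1 handles the terms with $\varepsilon_0\ge\varepsilon$. The other terms are at least $Q^{\rm acc}(\varepsilon)+1$, so the case $\varepsilon_0=\varepsilon$ of the theorem handles them. ∎

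### 4.2 Every Concave Rate Occurs

**Theorem 4.5.** *Let $g:[0,\infty)\to[0,\infty)$ be nondecreasing and concave, with $g(n)\ge\ln n$. There is a set of groups for which $Q(\varepsilon)$ and $Q^{\rm acc}(\varepsilon)$ are both $\Theta(g(\varepsilon^{-2}))$ as $\varepsilon\to0$. The upper bound is attained by deterministic predictors.*

We want every function of $k$ groups to cost about $g(k)$ questions. The groups that provide this shortcut are new constraints, so they need shortcuts of their own. The challenge is to keep the savings from compounding. We do so by placing each shortcut behind its own random key.

**Construction.** A point of $\mathcal X$ assigns a bit to each of countably many coordinates. Let $\mathcal S_0$ consist of $\mathcal X$ and the sets $\{z_i=1\}$, for *base bits* $z_1,z_2,\ldots\in\{\pm1\}$.

Given $\mathcal S_r$, create a *box* $B$ of level $r+1$ for each finite nonempty $F\subseteq\mathcal S_r$. Its *inputs* are the $k_B=|F|$ members of $F$. Its *key* $\kappa_B$ consists of

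$$j_B=\big\lceil\log_2\big(2k_B\,e^{2g(k_B)}\big)\big\rceil$$

fresh coordinates. Its *lockers* are the sets $\{\kappa_B=u\}\cap E$, where $u$ is a value of the key and $E$ is a Boolean combination of the inputs.

Form $\mathcal S_{r+1}$ by adding to $\mathcal S_r$ all these lockers, together with the set on which each key bit equals $1$. Let $\mathcal S=\bigcup_r\mathcal S_r$. Below we identify groups with their descriptions, so that each locker belongs to exactly one box.

*Proof of Theorem 4.5.* **Upper bound.** Theorem 3.2 gives a set $F$ of at most $4\varepsilon^{-2}$ groups whose partition $P$ has $\mathrm{err}(P,S)\le\varepsilon/2$ for all $S$. We may assume $F$ is nonempty. Round $h_P$ to a grid of $O(1/\varepsilon)$ values, moving it by at most $\varepsilon/2$. By Lemma 3.1(b), the resulting $h$ has $\mathrm{MC}\le\varepsilon$.

To compute $h$, read the key $u$ of a box $B$ with inputs $F$. Then binary search using the lockers $\{\kappa_B=u\}\cap\{h\ge v\}$. This takes $j_B+O(\ln(1/\varepsilon))=O(g(\varepsilon^{-2}))$ questions.

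**Lower bound.** Let $K=\lfloor(200\varepsilon)^{-2}\rfloor$ and $n=32K$. Draw all coordinates independently and uniformly, and let $Z=\sum_{i\le n}z_i$ and $y=1[Z>0]$. We rule out every depth $t\le\min\{K/2,g(K)/4\}$. By concavity, this minimum is $\Omega(g(\varepsilon^{-2}))$.

Given all the keys, define the *closure* of a set $U$ of groups by the following rule: whenever the set contains a locker with the correct key value, add the inputs of its box. A locker with the wrong key value always answers no. By induction on levels, the keys and the base bits in the closure therefore determine membership in every group of $U$. We claim that, for each fixed $U$ with $|U|\le t$,

$$\Pr_{\rm keys}\big[\text{the closure of }U\text{ has more than }2K\text{ elements}\big]\le e^{-g(K)/2}.\tag{1}$$

Only finitely many boxes are reachable from $U$. Visit them in order of decreasing level, starting from $R=U$ and $W=0$. At box $B$, let $m_B$ be the number of its lockers in $R$, and reveal $\kappa_B$. If one of these lockers has the correct key value, we say that $B$ *opens*. We then add its inputs to $R$ and add $k'_B=\min\{k_B,K\}$ to $W$. Abort as soon as $W\ge K$.

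Lockers of $B$ are inputs only to boxes of higher level. So if we never abort, the final $R$ is the closure, and $|R|<t+K\le2K$.

Let $\beta=g(K)/K$. Concavity gives $\beta k'_B\le g(k'_B)\le g(k_B)$. Using $e^s-1\le se^s$ and the choice of $j_B$, we get $2^{-j_B}(e^{2\beta k_B'}-1)\le\beta$. Given the past, $B$ opens with probability at most $m_B2^{-j_B}$. Hence

$$\mathbb E\big[\exp\big(2\beta k'_B1[B\text{ opens}]-\beta m_B\big)\,\big|\,\text{past}\big]\le e^{-\beta m_B}(1+\beta m_B)\le1 .$$

The product of these exponentials over the visited boxes thus has mean at most $1$.

If we abort, then $W<K$ just before the last opening, so at that moment $\sum_Bm_B\le|R|<t+K$. The product is then at least $\exp(2\beta K-\beta(t+K))\ge e^{g(K)/2}$. Markov's inequality proves (1).

Now fix a tree of depth $t$, and apply (1) to each of its at most $2^t$ paths. For small $\varepsilon$, with probability at least $1-e^{-g(K)/4}\ge2/3$ over the keys, every path has a closure of size at most $2K$. For such keys, we can simulate the tree by reading, at each node, the base bits in the closure of its question. This reads at most $2K=n/16$ base bits.

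Condition on such keys and on $(z_i)_{i>n}$, and apply Lemma 3.3 with $N=r=n$. For all other keys, use $(y-h)Z\ge0$. Every tree of depth $t$, and hence every mixture of them, satisfies $\mathbb E[(y-h)Z]\ge0.1\sqrt n$.

On the other hand, $z_i=2\cdot1[z_i=1]-1_{\mathcal X}$. So $\mathrm{MA}\le\varepsilon$ would give $\mathbb E[(y-h)Z]\le3n\varepsilon<0.09\sqrt n$, a contradiction. ∎

## 5 Sets of Groups with Finite VC Dimension

### 5.1 The Worst Case

**Theorem 5.1.** *If $\varepsilon\le1/d$, deterministic predictors attain $\mathrm{MC}\le\varepsilon$ with $O(\sqrt{d^*}/\varepsilon)$ questions. For $d\ge2$ and $\varepsilon\le1/13$, the largest values of $Q(\varepsilon)$ and $Q^{\rm acc}(\varepsilon)$ over sets of groups of VC dimension at most $d$ are both $\Theta(\min\{2^{d/2}/\varepsilon,\varepsilon^{-2}\})$.*

We first give the learner a best response to any mixture of groups.

**Lemma 5.2.** *For every $D$, finitely supported distribution $q$ on $\mathcal S$ and integer $t\ge1$, some set of at most $2t$ groups generates a partition $P$ with $\mathbb E_{S\sim q}\,\mathrm{err}(P,S)\le\sqrt{2d^*}/t$.*

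*Proof.* Draw $S_1,\dots,S_{2t}$ independently from $q$, and let $P_j$ be generated by the first $j$ of them. Choose $j$ uniformly from $\{t,\dots,2t-1\}$.

The guess of Fact 2.1(c) is constant on the cells of $P_j$, so it errs on mass at least $a(P_j,S_{j+1})$. Thus $\mathbb E\,a(P_j,S_{j+1})\le2d^*/t$. Telescoping gives $\mathbb E\,b(P_j,S_{j+1})\le1/t$. By Lemma 3.1(c) and Cauchy–Schwarz, $\mathbb E\,\mathrm{err}(P_j,S_{j+1})\le\sqrt{2d^*}/t$. Since $S_{j+1}\sim q$ is independent of $P_j$, some outcome of $P_j$ works. ∎

Averaging best responses over time would give a non-deterministic predictor. We instead assign each round of the dynamic to its own small part of the population. This combines reweighting in the style of [Wel88] with the use of light cells for derandomization in [NR26].

Write $u(L)=\sup_S\min\{\mu_L(S),1-\mu_L(S)\}$. The following lemma is proved in Appendix A.

**Lemma 5.3.** *For every $\mu$ and integer $t\ge5$, there is a tree of depth at most $3t$ with two kinds of leaves. The* light *leaves have mass at most $t^{-1/2}$. The* settled *leaves satisfy $\sum_L\mu(L)u(L)\le1/t$.*

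*Proof of Theorem 5.1.* **Upper bound.** Let $t=\lceil5\sqrt{d^*}/\varepsilon\rceil$. Apply Lemma 5.3 in six stages, each time to the conditional distribution on every current light leaf. By Lemma 3.1(a), the settled leaves contribute at most $6/t$ to the error of any group. The remaining leaves $L_1,L_2,\dots$ have mass at most $w=t^{-3}$. Let $\mathcal N$ be an $\varepsilon$-cover from Fact 2.1(b).

> **Best-Response vs No-Regret.** In round $j$, the adversary plays $q_j(S)\propto\exp(\sum_{i<j}c_i(S)/w)$ on $\mathcal N$. The learner refines $L_j$ by the partition of Lemma 5.2, applied to $q_j$ and to $D$ conditioned on $L_j$. Let $c_j(S)\in[0,w]$ be $\mu(L_j)$ times the conditional $\mathrm{err}$ of that partition on $S$.

Since $e^s\le1+2s$ on $[0,1]$, round $j$ multiplies the adversary's total weight by at most $\exp(2\,\mathbb E_{q_j}c_j/w)$. Therefore

$$\max_{S\in\mathcal N}\sum_jc_j(S)\le w\ln|\mathcal N|+2\sqrt{2d^*}/t\le\varepsilon^3d\ln(c_0/\varepsilon)+\varepsilon=O(\varepsilon),$$

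where we used $d\le1/\varepsilon$. The final tree has depth at most $20t$. By Lemma 3.1, predicting its leaf means gives $\mathrm{MC}=O(\varepsilon)$. Rescaling $\varepsilon$ proves the first claim.

For the second claim, use $d^*<2^{d+1}$ and the bound $Q(\varepsilon)\le\varepsilon^{-2}$ from Theorem 3.2. When $d>1/\varepsilon$ the latter suffices, because $\varepsilon^{-2}\le d/\varepsilon=O(2^{d/2}/\varepsilon)$.

**Lower bound.** Let $r=\min\{2^d-2,\lfloor(13\varepsilon)^{-2}\rfloor\}$ and $N=\lfloor\sqrt r/(13\varepsilon)\rfloor$, so that $N\ge r$. Use the distribution of Lemma 3.3, with $\mathcal X$ its support and with groups $\mathcal X$, $\{z_i=1\}$ and $\{z_i=-1\}$. Each point lies in at most $r+1<2^d$ groups, so no $d+1$ points are shattered.

A tree of depth $t\le N/17$ reads at most $tr/(N-t)\le r/16$ nonzero coordinates in expectation. Lemma 3.3 gives $\mathbb E[(y-h)Z]\ge0.16\sqrt r$. However, $\mathrm{MA}\le\varepsilon$ bounds this quantity by $2N\varepsilon<0.16\sqrt r$. Hence $Q^{\rm acc}(\varepsilon)>N/17=\Omega(\sqrt r/\varepsilon)$. ∎

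### 5.2 A Trichotomy

The obstacle to a logarithmic rate is a collection of individuals who each have a group of their own, but whom no fixed question splits evenly.

**Definition 5.4.** A set of groups of VC dimension $d$ *has lineups* if, for every $m$ and $\alpha>0$, there are $A_1,\dots,A_m\in\mathcal S^\pm$ and a random tuple $(x_1,\dots,x_m)$ such that:

1. With probability at least $1-\alpha$, we have $x_i\in A_j$ exactly when $i=j$.
2. For each fixed $H\in\mathcal S$, with probability at least $1-\alpha$, either $H$ or its complement contains at most $d$ of the $x_i$.

**Theorem 5.5.** *Let $\mathcal S$ have finite VC dimension. As $\varepsilon\to0$, both $Q(\varepsilon)$ and $Q^{\rm acc}(\varepsilon)$ are*

- *$O(1)$ if $\mathcal S$ is finite;*
- *$\Theta(\ln(1/\varepsilon))$ if $\mathcal S$ is infinite and does not have lineups;*
- *$\Theta(1/\varepsilon)$ if $\mathcal S$ has lineups.*

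*The constants depend on $\mathcal S$. The upper bounds are attained by deterministic predictors.*

For example, $\mathcal X$ together with infinitely many disjoint groups has lineups. Intervals of integers fall in the second case, since binary search determines all memberships in a finite cover.

The proof uses the splitting criterion of Kearns and Mansour [KM99]. Call $\mathcal S$ *searchable* if there are $t$ and $\eta>0$ with the following property. For every $\mu$ and every finitely supported distribution $q$ on groups with $0<\mu(S)<1$, some set of at most $t$ groups generates a partition $P$ with

$$\mathbb E_{S\sim q}\sum_{L\in P}\sqrt{\mu_S(L)\,\mu_{S^c}(L)}\le1-\eta.\tag{2}$$

The next two lemmas are proved in Appendix A.

**Lemma 5.6.** *A set of groups of finite VC dimension that is not searchable has lineups.*

**Lemma 5.7.** *Let $\mathcal S$ be infinite with VC dimension $d$, and let $\varepsilon\le1/32$. There is a distribution on which every predictor with $\mathrm{MA}\le\varepsilon$ contains a tree that uses $\Omega(1/(d\varepsilon))$ distinct groups.*

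*Proof of Theorem 5.5.* If $\mathcal S$ is finite, ask every question and predict the cell mean. If $\mathcal S$ is infinite, Lemma 5.7 gives the lower bound $\Omega(\ln(1/\varepsilon))$, since a tree of depth $t$ uses fewer than $2^t$ groups. Theorem 5.1 gives the upper bound $O(1/\varepsilon)$. Two bounds remain.

**Without lineups.** By Lemma 5.6, $\mathcal S$ is searchable. Take an $\varepsilon$-cover $\mathcal N$ from Fact 2.1(b). For the partition $P$ into the current leaves, let

$$\Phi(P)=\sum_{S\in\mathcal N}\sum_{L\in P}\sqrt{\mu(L\cap S)\,\mu(L\setminus S)} .$$

Initially $\Phi\le|\mathcal N|$. In each leaf $L$ with a nonzero contribution, apply (2) to $\mu_L$ and to $q(S)\propto\sqrt{\mu(L\cap S)\mu(L\setminus S)}$. This adds at most $t$ to the depth and multiplies $\Phi$ by at most $1-\eta$.

After $O(\eta^{-1}d\ln(1/\varepsilon))$ stages, $\Phi\le\varepsilon$. Lemma 3.1(a) then gives $\mathrm{err}(P,S)\le\varepsilon$ on $\mathcal N$, and hence $\mathrm{err}(P,S)\le2\varepsilon$ on $\mathcal S$.

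**With lineups.** Let $t=Q^{\rm acc}(\varepsilon)$, and let $m$ be the largest even integer at most $1/(8\varepsilon)$. Define $D$ by drawing the tuple of Definition 5.4 and a uniform index $i$, and returning $x_i$ with label $y_i=1[i\text{ even}]$.

Take a predictor with $t$ questions and $\mathrm{MA}\le\varepsilon$. Its bias on each $A_j$ is at most $2\varepsilon$, since $\mathcal X\in\mathcal S$. By property 1,

$$|\mathbb Eh(x_j)-y_j|\le2m\varepsilon+m\alpha\le\tfrac14+m\alpha.\tag{3}$$

It follows that $\mathbb E\sum_j(-1)^jh(x_j)\ge m/4-m^2\alpha$.

For any one tree, property 2 holds at all of its nodes with probability at least $1-2^t\alpha$. In that case at most $d$ points leave a common path at each step. All but $td$ points then reach the same leaf, and the alternating sum is at most $td$. Thus

$$m/4-m^2\alpha\le td+2^tm\alpha .$$

Letting $\alpha\to0$ gives $t\ge m/(4d)$. ∎

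## 6 Additional Multicalibration Considerations

### 6.1 Oracle Complexity

Theorem 3.2 can be run with the agnostic learning oracle of [HJZ23]. Let the learner play any $h_t$ that is constant on the cells of $P_t$ and has $\mathbb E|h_t-h_{P_t}|\le\varepsilon/4$. Let the oracle return a group and bin whose violation is within $\varepsilon/4$ of the largest.

Whenever $\mathrm{MC}_\lambda(h_t)>\varepsilon$, Lemma 3.1(b) shows that the returned group has $\mathrm{err}(P_t,S_t)>\varepsilon/2$. So one of the first $O(\sqrt{d^*\ln(1/\varepsilon)}/\varepsilon)$ iterates is multicalibrated.

The learner's move is one further oracle call, which minimizes squared loss over cellwise constant predictors to accuracy $\varepsilon^2/16$. As in [AGHM23], the saving in calls is paid for in samples: estimating the cell means uses $\varepsilon^{-O(d^*)}$ of them.

Conversely, consider any algorithm whose output depends on $x$ only through groups returned by the oracle. By Lemma 5.7, it needs $\Omega(1/(d\lambda\varepsilon))$ calls for every infinite VC class.

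### 6.2 Sample Complexity

Question complexity is defined through the existence of a predictor. Such a predictor can also be learned with the sample complexity of [HJZ23, Theorem 4.1], provided the training examples reveal their memberships. We make no claim about running time.

**Theorem 6.1.** *Let $\mathcal X$ be countable, let $\mathcal S$ have VC dimension $d$, and let $\varepsilon,\delta\le1/2$. From $O(\varepsilon^{-2}(d\ln(1/\varepsilon)+\ln(\lambda/\delta)))$ samples, one can find a predictor that asks $Q(\varepsilon)$ questions and has $\mathrm{MC}_\lambda\le5\varepsilon$ with probability $1-\delta$.*

*Proof.* Enumerate $\mathcal X$ and draw $O((d\ln(1/\varepsilon)+\ln(1/\delta))/\varepsilon)$ points. Let $\mathcal Z$ be the shortest initial segment containing them, and let $\mathcal N$ contain one group for each trace on them. With probability $1-\delta/2$, we have $\mu(\mathcal Z)\ge1-\varepsilon$ and $\mathcal N$ is an $\varepsilon$-cover. The latter is the $\varepsilon$-net theorem [BEHW89] for symmetric differences of groups. Sauer's lemma gives $\ln|\mathcal N|=O(d\ln(1/\varepsilon)+\ln(1/\delta))$.

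Consider the objectives $\pm1[x\in S,\ h(x)\in v](h(x)-y)$, for $S\in\mathcal N$ and bins $v$, and fix a mixture $q$ of them. For every distribution on the finite set $\mathcal Z\times\{0,1\}$, some predictor with $Q(\varepsilon)$ questions has $q$-cost at most $\varepsilon$. By the minimax theorem, one such predictor has $q$-cost at most $2\varepsilon$ at every point of that set. Its cost under $D$ is at most $3\varepsilon$.

Now run the best-response vs. no-regret dynamic of [HJZ23] with this response. The adversary runs Hedge, using one fresh sample per round. Apply Hedge's regret bound and Azuma's inequality over $O(\varepsilon^{-2}\ln(|\mathcal N|\lambda/\delta))$ rounds. With probability $1-\delta/2$, the uniform mixture of the responses has cost at most $4\varepsilon$ on every objective. Passing from $\mathcal N$ to $\mathcal S$ adds $\varepsilon$. ∎

### 6.3 Square-Root Guarantees

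Haghtalab et al. strengthen the tolerance for a group $S$ from $\varepsilon$ to $\varepsilon\sqrt{\mu(S)}$, at little cost in samples. The cost in questions depends on whether there are lineups.

**Corollary 6.2.** *Let $\mathcal S$ be infinite, closed under complements and of finite VC dimension. Tolerance $\varepsilon\sqrt{\mu(S)}$ requires $\Theta(\varepsilon^{-2})$ questions if $\mathcal S$ has lineups, and $\Theta(\ln(1/\varepsilon))$ otherwise.*

*Proof.* Without lineups, apply the construction of Theorem 5.5 at error $\varepsilon^2$. Then $\mathrm{err}(P,S)\le\min\{\varepsilon^2,\mu(S)\}\le\varepsilon\sqrt{\mu(S)}$. The logarithmic lower bound is inherited.

With lineups, $\mu(A_j)\le1/m+\alpha$. The term $2m\varepsilon$ in (3) therefore becomes $m\varepsilon\sqrt{1/m+\alpha}$, and the same argument allows any even $m\le1/(16\varepsilon^2)$. For the upper bound, note that $a(P,S)\le\mu(S)$. Every violated group thus has $b(P,S)>\varepsilon^2$, and at most $\varepsilon^{-2}$ refinements occur. ∎

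## A Proofs for Section 5

### A.1 Proof of Lemma 5.3

Let $w=t^{-1/2}$. Each node $L$ carries a weight $\rho(L)$, equal to $1$ at the root. At each node, apply the first rule that fits.

1. If $\mu(L)\le w$, declare $L$ light.
2. If $u(L)>w$, ask about a group whose two sides both have conditional mass above $w$. Both children inherit $\rho(L)$.
3. If $\rho(L)u(L)>1/t$, ask about a group whose smaller side has conditional mass $\pi$ with $\rho(L)\pi>1/t$. That side is light, since $\pi\le w$. Give the other side weight $\rho(L)(1-\pi)$.
4. Otherwise, declare $L$ settled.

Rule 2 multiplies the mass by at most $1-w$, so it occurs at most $1+w^{-1}\ln(1/w)\le1+t$ times on a path. Rule 3 lowers $\rho$ by more than $1/t$, so it occurs at most $t$ times. The depth is thus at most $3t$.

Consider the random walk from the root that follows $\mu$ at nodes of rule 2 and always takes the larger side at nodes of rule 3. It ends at a settled leaf $L$ with probability $\mu(L)/\rho(L)$. Summing over settled leaves,

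$$\sum_L\mu(L)u(L)\le\frac1t\sum_L\frac{\mu(L)}{\rho(L)}\le\frac1t.\qquad∎$$

### A.2 Proof of Lemma 5.6

Fix $m$ and $\alpha$, and let $\gamma\le1/8$ be chosen later. Apply the failure of (2) with $t=2\lceil(c_0/\gamma)^d\rceil$ and $\eta=\gamma^2/2$ to obtain $\mu$ and $q$. For $S\sim q$, let $A$ be whichever of $S$ and $S^c$ has smaller mass.

Let $\mathrm{TV}_P$ denote total variation distance restricted to the cells of $P$. Any two distributions satisfy $\mathrm{TV}_P(\sigma,\sigma')^2\le2\big(1-\sum_L\sqrt{\sigma(L)\sigma'(L)}\big)$. Moreover, $\mu$ is a mixture of $\mu_S$ and $\mu_{S^c}$. So Jensen's inequality gives

$$\mathbb E\,\mathrm{TV}_P(\mu_A,\mu)\le\gamma\quad\text{for every }P\text{ generated by at most }t\text{ groups.}\tag{4}$$

Let $\nu=\mathbb E\mu_A$. From now on, $P$ is generated by a $\gamma$-cover for $\mu$ together with a $\gamma$-cover for $\nu$, both from Fact 2.1(b).

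**The sets $A$ are small.** Some union of cells $A^\circ$ has $\mu(A\triangle A^\circ)\le\gamma$. If $\mu(A)\ge8\gamma$, then $\mu_A(A^\circ)\ge7/8$ while $\mu(A^\circ)\le5/8$. By (4), this case has probability at most $4\gamma$. As $\mu(A)\le1/2$, we get $\mathbb E\mu(A)\le10\gamma$.

Applying (4) to a single group gives $\nu(B)\le\mu(B)+\gamma$ for every $B\in\mathcal S^\pm$. Hence $\mathbb E\nu(A)\le11\gamma$.

**The random tuple.** For a cell $L$, let $\mu_{A,L}=\mu_{A\cap L}$ if $\mu(A\cap L)>0$, and let $\mu_{A,L}=\mu_L$ otherwise. Define

$$\tilde\mu_A=\sum_L\mu(L)\mu_{A,L},\qquad\pi_L=\mathbb E\,\mu_{A,L},\qquad\tilde\nu=\mathbb E\,\tilde\mu_A=\sum_L\mu(L)\pi_L .$$

Since $\mu_A=\sum_L\mu_A(L)\mu_{A,L}$, inequality (4) gives $\mathbb E\,\mathrm{TV}(\tilde\mu_A,\mu_A)\le\gamma$. Consequently $\mathrm{TV}(\tilde\nu,\nu)\le\gamma$.

Draw independent copies $A_1,\dots,A_m$ of $A$, and independently draw one cell $L$ according to $\mu$. Then draw $x_i\sim\mu_{A_i,L}$ independently for each $i$.

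We have $\Pr[x_i\notin A_i]=\mathbb E\tilde\mu_A(A^c)\le\gamma$. For $j\ne i$, the point $x_i$ has law $\tilde\nu$ and is independent of $A_j$, so $\Pr[x_i\in A_j]\le12\gamma$. The event $\mathcal B_1$ that the pattern in property 1 fails thus has probability at most $12m^2\gamma$.

**Small sets contain few points.** Let $\mathcal B_2$ be the event that some $B\in\mathcal S^\pm$ with $\pi_L(B)\le\sqrt\gamma$ contains more than $d$ of the $x_i$. Given $L$, the points are i.i.d. from $\pi_L$.

Fix an enumeration of $\mathcal S$. For $J\subseteq[m]$, let $E_J$ be the first group of $\pi_L$-mass at most $\sqrt\gamma$ that contains $(x_j)_{j\in J}$, if there is one. It depends only on those points, so $\Pr[x_i\in E_J]\le\sqrt\gamma$ for each $i\notin J$.

Suppose none of these at most $m2^m$ events occurs. If a group of mass at most $\sqrt\gamma$ contained $(x_i)_{i\in I}$ with $|I|=d+1$, then the groups $E_J$ for $J\subseteq I$ would exist and would shatter those points. This is impossible. The complements of groups also have VC dimension $d$, so the same argument applies to them. Hence $\Pr[\mathcal B_2]\le m2^{m+1}\sqrt\gamma$.

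**Conclusion.** Fix values of $A_1,\dots,A_m$ under which $\mathcal B_1\cup\mathcal B_2$ has conditional probability at most $12m^2\gamma+m2^{m+1}\sqrt\gamma$. The cell $L$ is still distributed according to $\mu$.

Any $H\in\mathcal S$ differs from some union of cells on $\nu$-mass at most $\gamma$, and so on $\tilde\nu$-mass at most $2\gamma$. Therefore

$$\sum_L\mu(L)\min\{\pi_L(H),\pi_L(H^c)\}\le2\gamma .$$

By Markov's inequality, with probability at least $1-2\sqrt\gamma$, one side of $H$ has $\pi_L$-mass at most $\sqrt\gamma$. Outside $\mathcal B_2$, that side contains at most $d$ of the points. Both properties in Definition 5.4 follow once $12m^2\gamma+(m2^{m+1}+2)\sqrt\gamma\le\alpha$. ∎

### A.3 Proof of Lemma 5.7

We begin with a standard Ramsey argument (compare [BB05]). Since $\mathcal S$ is infinite, the points of $X_0=\mathcal X$ have infinitely many membership patterns. Given such a set $X_{i-1}$, split it nontrivially by a group. Let $X_i$ be a side with infinitely many patterns, let $A_i\in\mathcal S^\pm$ cut out the other side, and pick $x_i\in A_i\cap X_{i-1}$. Then $x_j\notin A_i$ for all $j>i$.

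By Ramsey's theorem for pairs, pass to a subsequence on which the trace of $A_i$ is always $\{x_i\}$ or always $\{x_1,\dots,x_i\}$. Next, color each increasing $(d+1)$-tuple by a pattern that no group realizes on it, and pass to a monochromatic subsequence. Every group now changes value at most $2d$ times along the sequence, because $2d+2$ alternating values contain every pattern of length $d+1$.

Let $m$ be the largest even integer at most $1/(16\varepsilon)$. Let $D$ be uniform on $x_1,\dots,x_m$, with labels $y_i=1[i\text{ even}]$. On this support, the indicator of $x_i$ is either $1_{A_i}$ or $1_{A_i}-1_{A_{i-1}}$. So $\mathrm{MA}\le\varepsilon$ implies $|\mathbb Eh(x_i)-y_i|\le4m\varepsilon\le1/4$, and

$$\mathbb E\sum_{j\le m/2}\big(h(x_{2j})-h(x_{2j-1})\big)\ge m/4 .$$

Some tree therefore separates at least $m/4$ adjacent pairs. Each group separates at most $2d$ of them, so that tree uses at least $m/(8d)$ distinct groups. ∎
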